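# Rewriting Ontological Queries with Long but Narrow Witnesses into Small Nonrecursive Datalog Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean conjunctive query $q$ is to be answered over a database modulo a set $\Sigma$ of tuple-generating dependencies. Gottlob and Schwentick showed that, given two distinguished constants, $(\Sigma,q)$ has a polynomial nonrecursive Datalog rewriting if every positive answer has a chase derivation of polynomial length. We show that exponentially long derivations suffice, provided that only polynomially many atoms must be remembered at a time. Let $N$ bound the length of the derivations and $w$ their memory. For bounded predicate arities and rule bodies, and databases that provide the numbers $0,\dots,N$, we construct a rewriting of size $O(|\Sigma|+|q|+w\log(2N/w))$. For every $r\ge3$ exceeding the predicate arities, we also construct one of arity at most $r$ and size $O(N\lceil\log w/\log r\rceil)$. With two constants in place of the numbers, size and arity grow by a factor $O(\log N)$. For queries with a designated data schema and $N\le 2^{w/2}$, both bounds for numerical databases are worst-case optimal, the second for $r$ up to a constant fraction of $w$.

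## 1 Introduction

### 1.1 Motivation

Query rewriting compiles an ontology and a query into a single query that an ordinary database system can evaluate. This is useful only if the result is small. Gottlob and Schwentick [14] gave a general condition under which a polynomial nonrecursive Datalog program exists. Their *polynomial witness property* (PWP) asks that every positive answer be witnessed by a chase sequence of polynomial length $N$. Their program guesses the whole sequence in one rule, of size cubic in $N$.

Later work removed the use of inequality [10,18] and, by a dedicated construction, treated linear rules of unbounded arity, which lack the PWP [12,13]. Two questions remain. What general property of the chase makes small rewritings possible when witnesses are long? And how small can the rewritings be?

### 1.2 Main Results

We measure a witness by its length and by its *width*, the largest number of atoms that have been produced at some moment and are still needed later. A set $\Sigma$ of tuple-generating dependencies (tgds) and a Boolean conjunctive query (BCQ) $q$ *have $(N,w)$-witnesses* if every positive answer has a witness of length at most $N$ and width at most $w$. Let $n=|\Sigma|+|q|$.

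**Definition 1. Narrow witness property (NWP).** A class $\mathcal C$ of sets of tgds has the NWP if, for some polynomial $\gamma$, every $\Sigma\in\mathcal C$ and every BCQ $q$ have $(2^{\gamma(n)},\gamma(n))$-witnesses.

Width never exceeds length, so the PWP implies the NWP. Our main theorem has the following consequence.

**Corollary 1.** *For every class with the NWP, nonrecursive Datalog rewritings over databases with two distinguished constants can be computed in polynomial time.*

Theorem 1 gives the following sizes for bounded predicate arities and rule bodies, over databases that provide the numbers $0,\dots,N$ as in [14].

| Hypothesis | Arity of the program | Size |
|---|---|---|
| length $N$ | as in [14] | $O(N\log N)$ |
| length $N$ | $N^{\epsilon}$, for fixed $\epsilon>0$ | $O(N)$ |
| length $N$, width $w$ | any $r$ at least that of [14] | $O(N\lceil\log w/\log r\rceil)$ |
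| length $N$, width $w$ | $O(w)$ | $O(n+w\log(2N/w))$ |

Theorem 2 gives matching unconditional lower bounds for $N\le2^{w/2}$ and, in the third row, for $r$ up to a constant fraction of $w$. They hold for ontologies of size $O(\log N)$ whose auxiliary predicates do not occur in the data. All our results concern succinctness, and we make no claim about practical evaluation.

### 1.3 Other Results

Over databases with two distinguished constants, linear tgds of arity $a$ in normal form have rewritings of size $a^{O(1)}n\log^2n$. For the positive inclusions of DL-Lite$_{\mathcal R}$ this is $O(n\log^2 n)$. In the same setting, we obtain polynomial rewritings for every weakly frontier-guarded class of polynomial derivation depth. We also show that the NWP is necessary for polynomial rewritability, up to replacing the ontology and query by equivalent ones.

### 1.4 Structure of the Paper

Section 2 fixes the setting. Section 3 proves the upper and lower bounds, and Section 4 applies them to particular classes. Section 5 discusses earlier work and the origin of our tools.

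## 2 Preliminaries and Assumptions

Tgds and queries contain no constants. As in [14], tgds are in *normal form*: the body is a nonempty conjunction of atoms, and the head is one atom with at most one existential variable. A tgd without an existential variable is *full*. We write $D,\Sigma\models q$ if $q$ holds in every model of $\Sigma$ containing $D$, or equivalently in the chase of $D$.

Size is the number of symbol occurrences, and logarithms are binary. The tgds are $\sigma_1,\dots,\sigma_\ell$, with $\ell\ge1$, and have at most $k$ body atoms each. The predicates of $\Sigma$ and $q$ are $R_1,\dots,R_m$, of arity at most $a\ge1$. The query has $p$ atoms. The notation $O^*$ hides a factor polynomial in $a$ and $k$.

The *data schema* is the set of predicates that databases may use. In [14] it contains all predicates. Our upper bounds hold for every data schema.

A *chase sequence* is a list $t_1,t_2,\dots$ of atoms, called *entries*. Each entry is a fact of $D$ or is obtained by applying a tgd to designated earlier entries, its *premises*, with a new null for the existential variable. Facts and rule applications may be repeated. A *witness* is a finite chase sequence together with a homomorphism from $q$ into it and, for each atom of $q$, a *chosen* entry equal to its image.

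Entry $j$ is *live at time* $i$ if $j\le i$ and it is chosen or is a premise of an entry after $i$. The *width* of a witness is the maximum number of entries live at one time.

A *plain* database provides distinct constants $0$ and $1$ through unary predicates $\mathrm{Zero}$ and $\mathrm{One}$. A *$K$-numerical* database provides the numbers $0,\dots,K$, disjoint from the data values, with predicates $\mathrm{Zero}$, $\mathrm{One}$, $\mathrm{Succ}$, $<$, and $\mathrm{Num}=\{1,\dots,K\}$. Both kinds provide inequality, $\mathrm{Neq}$. Our rewritings do not use $\mathrm{Neq}$, but our lower bounds allow it.

A *rewriting* of $(\Sigma,q)$ over one of these kinds of database is a constant-free nonrecursive Datalog program that derives $\mathit{goal}$ exactly when $D,\Sigma\models q$. Its *arity* is the largest arity of its predicates.

## 3 Main Results

**Theorem 1.** *Let $(\Sigma,q)$ have $(N,w)$-witnesses, where $\max(p,2)\le w\le N$ and $m,\ell\le N$.*

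*(a) Over $N$-numerical databases, there is a rewriting of size $O^*(n+w\log(2N/w))$ and arity $O^*(w)$.*

*(b) Over $N$-numerical databases, for every $r\ge\max(a+1,3)$, there is a rewriting of size $O^*(N\lceil\log w/\log r\rceil)$ and arity at most $r$.*

*(c) Over plain databases, (a) and (b) hold with size and arity multiplied by $O(\log N)$.*

*Given $\Sigma,q,N,w$ and $r$, the programs can be computed in time polynomial in these size bounds.*

The main theorem of [14] follows from (b) and (c) with $w=N$ and $r=\max(a+1,3)$. Corollary 1 follows from (a) and (c), since we may assume $\gamma(n)\ge n+2$.

*Example 1.* Let $\Sigma$ consist of $P_i(X,Y),P_i(Y,Z)\to P_{i+1}(X,Z)$ for $i<h$, and let $q=P_h(X,Y)$. On a path of $2^h$ facts $P_0$, every witness has at least $2^h$ entries, so the PWP fails. On every database, however, listing a proof tree in post-order gives length below $2^{h+1}$ and width at most $h+1$.

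**Proof of Theorem 1.** We cut a witness into blocks of $w$ entries. A block receives the entries live at its start and passes on those live at its end. Within a block, we locate all premises at once, by guessing an order in which the uses of each atom follow its production. We then compose the blocks.

**Notation and conventions.** We use numerals up to $\max(m,\ell)$ in rules. A numeral $j$ abbreviates a variable constrained by $\mathrm{Is}_j$, where
$$\mathrm{Is}_0(X)\leftarrow\mathrm{Zero}(X),\qquad \mathrm{Is}_{j+1}(Y)\leftarrow \mathrm{Is}_j(X),\mathrm{Succ}(X,Y).$$
Head variables missing from a body are implicitly constrained by a predicate that collects all data values and numbers. We define $\le$ on numbers in the obvious way. These conventions cost a constant factor and an additive $O^*(n)$.

A *record* is a tuple $A=(A[0],\dots,A[a])$. It is *blank* if $A[0]=0$, and $\bot$ denotes the record $(0,\dots,0)$. The *code* of an atom $R_j(x_1,\dots,x_b)$ is the record $(j,x_1,\dots,x_b,0,\dots,0)$. Following [14], we represent a null by the time of its creation. Auxiliary variables in the conjunctions below are existentially quantified and are renamed in each copy.

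**Checking one step.** We use the following rules, for every $R_j$ in the data schema and $1\le s\le\ell$:
$$\begin{array}{ll}
\mathrm{Fact}(j,X_1,\dots,X_b,0,\dots,0)\leftarrow R_j(X_1,\dots,X_b),\quad&\mathrm{Fact}(0,X_1,\dots,X_a),\\
\mathrm{Tick}(0,T,T')\leftarrow T\le T',&\mathrm{Tick}(s,T,T')\leftarrow T<T',\\
\mathrm{Src}(0,X,X),&\mathrm{Src}(s,X,0).
\end{array}$$
Let $\pi_s$ be the list of numerals and variables obtained by concatenating:

- the codes of the body atoms of $\sigma_s$, repeated if necessary to make $k$ of them;
- the code of its head;
- its existential variable, or a new variable if it has none.

Let $\pi_0$ be an equally long list of distinct variables. For all positions $i<j$ and $0\le s\le\ell$, add the rule $\mathrm{Pair}_{ij}(s,\pi_s[i],\pi_s[j])$. A tuple is an instance of $\pi_s$ exactly when each pair of its positions is an instance of the corresponding pair of $\pi_s$.

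For records $B_1,\dots,B_k,A$, put $\vec Z=(B_1,\dots,B_k,A,T')$. Let $\mathrm{step}(T,T',B_1,\dots,B_k,A)$ be the conjunction
$$\mathrm{Tick}(S,T,T'),\ \mathrm{Src}(S,A[0],J),\ \mathrm{Fact}(J,A[1],\dots,A[a]),\ \bigwedge_{i<j}\mathrm{Pair}_{ij}(S,Z_i,Z_j).$$
According to whether $S=0$ or $S\geq1$, it holds exactly in the following cases.

1. $T\le T'$, and $A$ is blank or codes a fact of $D$.
2. $T<T'$, and $B_1,\dots,B_k,A$ code the body and head of a tgd under an assignment that sends the existential variable, if any, to $T'$.

The conjunction has size $O^*(1)$. The rules supporting it have size $O^*(n)$ and arity at most $\max(a+1,3)$.

**Guessing an order.** An *item* is a tuple of $c=a+3$ values: a record, a time and a flag.

**Lemma 1.** *Let $M\ge2$ be a power of two. The statement that one list of $M$ items is a permutation of another can be expressed*

*(i) by a predicate $\mathrm{Perm}_M$, defined by a program of size $O(cM)$ and arity $2cM$;*

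*(ii) for every $r\ge3$, by a conjunction of size $O^*(M\lceil\log M/\log r\rceil)$, supported by a program of size $O(cM)$ and arity at most $r$.*

*Proof.* Take the rules $\mathrm{Not}(0,1)$, $\mathrm{Not}(1,0)$, $\mathrm{Unless}(0,X,X)$ and $\mathrm{Unless}(1,X,Y)$. The body defining $\mathrm{Perm}_2(X_1,X_2;Y_1,Y_2)$ consists of $\mathrm{Not}(F,F')$ and, for each of the $c$ fields, the atoms
$$\mathrm{Unless}(F,X_1,Y_1),\ \mathrm{Unless}(F,X_2,Y_2),\ \mathrm{Unless}(F',X_1,Y_2),\ \mathrm{Unless}(F',X_2,Y_1).$$

Now arrange $M$ positions in rows of length $t$. Every permutation is obtained by permuting within rows, then within columns, and then within rows again [3]. Indeed, the bipartite multigraph joining each item's source row to its target row is $t$-regular. It therefore has a proper edge colouring with $t$ colours. The first stage sends each item to the column of its colour, the second to its target row, and the third to its target.

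For (i), take $t=2$. Then $\mathrm{Perm}_M$ is defined by one rule with $M$ atoms $\mathrm{Perm}_2$ and two atoms $\mathrm{Perm}_{M/2}$. The sizes of the rules for $M,M/2,\dots,2$ sum to $O(cM)$.

For (ii), let $t$ be the largest power of two with $2\le t\le M$ and $2ct\le r$. If there is none, take $t=2$ and write out the body of $\mathrm{Perm}_2$ wherever it is needed. Use (i) for lists of length at most $t$. For longer lists, use $\mathrm{Perm}_t$ on the rows and expand the columns recursively. The resulting conjunction has size $O(cM\lceil\log M/\log t\rceil)$. Either $t=M$, or $r<4ct$ and hence $\log r\le\log t\cdot\log(8c)$. This gives the bound. ∎

**Checking one block.** Let $\vec X,\vec Y$ be lists of $w$ records. The conjunction $\mathrm{block}(T_0,\vec X;T_w,\vec Y)$ contains
$$\mathrm{step}(T_{i-1},T_i,B_{i1},\dots,B_{ik},A_i)\qquad(1\le i\le w)$$
and a lookup test on the following items:

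- the *offers* $(\bot,T_0,1)$, $(X_j,T_0,1)$ and $(A_i,T_i,1)$;
- the *requests* $(B_{ij},T_{i-1},0)$ and $(Y_j,T_w,0)$.

We pad this list with copies of the first offer until its length $M=O(kw)$ is a power of two. The test guesses a permutation of the list by Lemma 1. It requires that the first item have flag $1$. It also requires that every item with flag $0$ have the same record as its predecessor, and a time that is no smaller.

These requirements take $O(cM)$ atoms. We use $\mathrm{Unless}$ for the records, and for the times a predicate with the rules $\mathrm{Before}(0,T,T')\leftarrow T\le T'$ and $\mathrm{Before}(1,T,T')$.

The test succeeds if and only if

> (∗) every request has an offer with the same record and a time that is no later.

If the test succeeds, walk left from a request to the nearest offer. Conversely, given (∗), assign each request to a suitable offer, and list each offer followed by its requests in order of time.

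**Composing blocks.** Let $\langle q\rangle$ be the list of codes of the atoms of $q$, with their variables, padded by $\bot$ to length $w$. Fix any integer $L\ge N/w$.

**Lemma 2.** *$D,\Sigma\models q$ if and only if a chain of $L$ blocks leads from $(0,\bot,\dots,\bot)$ to an instance of $(T,\langle q\rangle)$.*

*Proof.* Take a witness of length $N'\le N$ and width at most $w$. Name the null created by entry $i$ by the number $i$. Extend the list of codes by $\bot$ to length $Lw$, and give step $i$ the time $\min(i,N')$. Steps that apply no tgd use $\bot$ for all their premises. Between consecutive blocks, pass the codes of the live entries, padded by $\bot$. At the end, pass the image of $\langle q\rangle$.

Every entry requested in a block is either live at its start or produced in the block by the time of the request. Thus (∗) holds, and we obtain the chain.

Conversely, take a chain and a model $\mathfrak B$ of $D$ and $\Sigma$. Call a list of records *sound at time $T$* if there is a map $\xi$, fixing all data values, with the following property: every nonblank record of the list codes an atom $\alpha$ such that $\xi(\alpha)\in\mathfrak B$ and all numerical arguments of $\alpha$ are at most $T$. The initial list is sound at time $0$.

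Suppose the input $\vec X$ of a block is sound at time $T_0$. We show by induction that $\vec X,A_1,\dots,A_i$ is sound at time $T_i$. This is immediate if step $i$ falls under case 1.

In case 2 we have $T_{i-1}<T_i\le T_{i+1}\le\cdots$. By (∗), every $B_{ij}$ therefore occurs among $\vec X,A_1,\dots,A_{i-1}$. So $\xi$ maps the instantiated body of the tgd into $\mathfrak B$. The number $T_i$ is not an argument of an earlier atom. Hence we may redefine $\xi(T_i)$ as a value that $\mathfrak B$ provides for the existential variable, if there is one. This completes the induction.

By (∗) again, $\vec Y$ is sound at time $T_w$. Thus the final instance of $\langle q\rangle$ is sound, and $\mathfrak B\models q$. ∎

For part (a), use Lemma 1(i) in the block, let $h=\lceil\log(N/w)\rceil$, and add the rules
$$\begin{aligned}
\mathrm{Run}_0(T,\vec X;T',\vec Y)&\leftarrow\mathrm{block}(T,\vec X;T',\vec Y),\\
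\mathrm{Run}_{j+1}(T,\vec X;T'',\vec Z)&\leftarrow\mathrm{Run}_j(T,\vec X;T',\vec Y),\ \mathrm{Run}_j(T',\vec Y;T'',\vec Z)\qquad(j<h),\\
\mathit{goal}&\leftarrow\mathrm{Run}_h(0,\bot,\dots,\bot;T,\langle q\rangle).
\end{aligned}$$
Each has size $O^*(w)$, and Lemma 2 applies with $L=2^h$.

For part (b), use Lemma 1(ii) and write $\lceil N/w\rceil$ blocks directly into the goal rule. Each has size $O^*(w\lceil\log w/\log r\rceil)$. The supporting rules are written once. Their size is $O^*(n+w)$, which is $O^*(N)$ because $\ell,p\le N$.

**Removing the numbers.** For part (c), let $\lambda=\lceil\log(N+1)\rceil$. Represent a data value $x$ by $(x,0,0^\lambda)$ and a number $i<2^\lambda$ by $(0,1,\mathrm{bin}(i))$. Replace each variable by $\lambda+2$ variables, and define a copy of each data relation on these tuples.

The numerical predicates are defined by $O(\lambda)$ rules of size $O(\lambda)$. For $\mathrm{Succ}$ and $<$, there is one rule for each possible position of the first differing bit. The bounds in (a) and (b) are at least $\log N$, so these rules are absorbed by the factor $O(\log N)$. The additional numbers above $N$ do not affect Lemma 2. This proves Theorem 1. ∎

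We next show that the bounds in (a) and (b) cannot be improved.

**Theorem 2.** *There is a constant $c_0$ such that, whenever $c_0\le w\le N\le2^{w/2}$, there are a nonrecursive set $\Sigma$ and an atomic BCQ $q$ with $(N,w)$-witnesses and the following properties. We have $a=5$, $k=6$ and $n=O(\log N)$, and the data schema consists of one unary and five binary predicates. Over plain databases, and over $K$-numerical databases for any $K\ge1$:*

*(a) every rewriting has size $\Omega(w\log(2N/w))$;*

*(b) for $2\le r\le w/c_0$, every rewriting of arity at most $r$ has size $\Omega(N\log w/\log r)$.*

**Proof.** The query will ask for a sequence of expander graphs joined by arbitrary maps. A rewriting over plain databases is also one over $1$-numerical databases, so we treat only the numerical case.

**The databases.** Let $d\ge1$, $W=(\mathbb Z/2^d)^2$, $u=|W|=4^d$ and $L=2^h$. Let $\tau_1,\dots,\tau_4$ be the permutations of $W$ sending $(x,y)$ to
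$$(x+2y,\,y),\qquad(x+2y+1,\,y),\qquad(x,\,y+2x),\qquad(x,\,y+2x+1).$$
Write $\tau_g(v)=A_gv+o_g$. The $8$-regular graph generated by these maps and their inverses has second eigenvalue at most $5\sqrt2<8$ ([9]; see [16, Theorem 8.2]). Hence there is an absolute constant $\varepsilon\in(0,1]$ such that every $S\subseteq W$ with $|S|\le u/2$ has at least $\varepsilon|S|$ neighbours outside $S$. In particular, the graph is connected.

The data schema is $\{V,E_1,\dots,E_4,F\}$. For a tuple $f=(f_1,\dots,f_L)$ of maps $W\to W$, the database $D_f$ has *layers* $\{i\}\times W$ for $0\le i\le L$. All its elements are in $V$, and its other facts are
$$E_g\big((i,v),(i,\tau_g(v))\big)\quad(0\le i\le L),\qquad F\big((i-1,v),(i,f_i(v))\big)\quad(1\le i\le L).$$

**The ontology.** Below, $j<d$, $i<h$, $1\le g\le4$, $b\in\{0,1\}^2$ and $e\in\{0,1,2\}^2$. The tuples $\vec X$ and $\vec Y$ are indexed by $b$. Given $g$ and $e$, define $b^*\in\{0,1\}^2$ and the carry $e_b\in\{0,1,2\}^2$ by $A_gb+e=2e_b+b^*$. With $\mathrm{Tree}_0=V$, the set $\Sigma$ consists of
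$$\begin{aligned}
\textstyle\bigwedge_b\mathrm{Tree}_j(X_b)&\to\exists Z\ \mathrm{Node}_{j+1}(Z,\vec X)\\
\mathrm{Node}_{j+1}(Z,\vec X)&\to\mathrm{Tree}_{j+1}(Z)\\
E_g(X,Y)&\to\mathrm{Match}^{g,e}_0(X,Y)\\
\mathrm{Node}_{j+1}(Z,\vec X),\mathrm{Node}_{j+1}(Z',\vec Y),\textstyle\bigwedge_b\mathrm{Match}_j^{g,e_b}(X_b,Y_{b^*})&\to\mathrm{Match}^{g,e}_{j+1}(Z,Z')\\
\mathrm{Tree}_d(Z),\textstyle\bigwedge_g\mathrm{Match}^{g,o_g}_d(Z,Z)&\to\mathrm{Layer}(Z)\\
\mathrm{Layer}(Z)&\to\mathrm{Sub}_d(Z,Z)\\
\mathrm{Sub}_{j+1}(Z,Z'),\mathrm{Node}_{j+1}(Z,\vec X)&\to\mathrm{Sub}_j(X_b,Z')\\
F(X,Y),\mathrm{Sub}_0(Y,Z')&\to\mathrm{Cov}_0(X,Z')\\
\mathrm{Node}_{j+1}(Z,\vec X),\textstyle\bigwedge_b\mathrm{Cov}_j(X_b,Z')&\to\mathrm{Cov}_{j+1}(Z,Z')\\
\mathrm{Layer}(Z),\mathrm{Layer}(Z'),\mathrm{Cov}_d(Z,Z')&\to\mathrm{Path}_0(Z,Z')\\
\mathrm{Path}_i(Z,Z'),\mathrm{Path}_i(Z',Z'')&\to\mathrm{Path}_{i+1}(Z,Z'').
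\end{aligned}$$
Let $q=\mathrm{Path}_h(Z,Z')$. Then $n=O(d+h)$.

**Lemma 3.** *For $D$ over the data schema, $D,\Sigma\models q$ if and only if some $D_f$ maps homomorphically to $D$. In that case there is a witness of length at most $c_1uL$ and width at most $c_1u+h$, for an absolute constant $c_1$.*

*Proof.* For a data value $x$, put $\mathrm{val}_x(0)=x$. Each null $z$ is the first argument of exactly one atom $\mathrm{Node}_{j+1}(z,\vec x)$. It thus represents a map on $(\mathbb Z/2^{j+1})^2$, given by $\mathrm{val}_z(2v+b)=\mathrm{val}_{x_b}(v)$. Induction on the rules gives three implications.

- $\mathrm{Match}_j^{g,e}(z,z')$ implies $E_g(\mathrm{val}_z(v),\mathrm{val}_{z'}(A_gv+e))$ for all $v$. Here we use $A_g(2v+b)+e=2(A_gv+e_b)+b^*$.
- $\mathrm{Sub}_j(z,z')$ implies that the range of $\mathrm{val}_z$ is contained in that of $\mathrm{val}_{z'}$.
- $\mathrm{Cov}_j(z,z')$ implies that every value of $\mathrm{val}_z$ has an $F$-successor among the values of $\mathrm{val}_{z'}$.

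A $\mathrm{Path}_h$ atom yields nulls $z_0,\dots,z_L$ in $\mathrm{Layer}$, with consecutive ones in $\mathrm{Cov}_d$. Then $(i,v)\mapsto\mathrm{val}_{z_i}(v)$ is a homomorphism from some $D_f$.

Conversely, given a homomorphism, process the layers in order. For each layer, build the complete quaternary tree representing its image. Derive its $\mathrm{Match}$, $\mathrm{Layer}$ and $\mathrm{Sub}$ atoms, and then the $\mathrm{Cov}$ and $\mathrm{Path}_0$ atoms linking the preceding layer to it. This takes $O(u)$ entries, since each of these derivations has a bounded number of entries per tree node.

Combine consecutive $\mathrm{Path}_i$ atoms as soon as possible. There are fewer than $2L$ $\mathrm{Path}$ atoms in all, and at most $h+1$ are live at once. Every other live entry belongs to the two most recent layers. ∎

Choose $d$ and $h$ maximal with $c_1u\le w/2$ and $L\le N/w$. Since $h\le\log N\le w/2$, we have $(N,w)$-witnesses. Moreover, $u=\Theta(w)$ and $uL=\Theta(N)$. We take $c_0$ large enough that $u$ exceeds any constant needed below.

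**Unfolding a rewriting.** Let $P$ be a rewriting, and let $f$ consist of permutations. Take a proof tree of $\mathit{goal}$ on $D_f$. Its nodes carry copies of rules, with disjoint variables and a satisfying valuation. Each tree edge $\eta$ joins a body atom to the head of a child, and we write $r_\eta$ for the arity of that atom. *Link* the two variables at each of its positions. The connected components of the links are called *classes*. All variables in a class have the same value.

Form a database $D^*$ whose elements are the classes with a data value. Its facts are the data atoms occurring in the tree, together with $V(x)$ for every element $x$. The valuation gives a homomorphism $D^*\to D_f$.

The same tree proves $\mathit{goal}$ on $D^*$, because numbers are unchanged and distinct values remain distinct. By Lemma 3, some $D_{f'}$ maps to $D^*$.

The composite map $D_{f'}\to D_f$ is an isomorphism. Indeed, it sends each layer into a layer, since layers are connected by $E$-facts. The $F$-facts force it to send layer $i$ into layer $i$. On each layer it commutes with all $\tau_g$, so its image is the whole layer. It is therefore bijective, and the two databases have equally many facts.

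Consequently $D^*$ contains a copy $H$ of $D_f$. We also regard $H$ as an undirected graph, with an edge for each binary fact. It has the following properties.

- Every binary fact of $H$ occurs at a node of the proof tree.
- The nodes at which an element occurs form a connected subtree.
- An element occurring on both sides of a tree edge $\eta$ belongs to the set $Z_\eta$ of the at most $r_\eta$ elements of $H$ in the atom of $\eta$.

Put $\delta=\varepsilon/5$. For an interval $I$ of layers, let $H[I]$ be the subgraph they induce.

**Lemma 4.** *If $Z$ is a set of at most $\delta u$ elements of $H[I]$, then $H[I]-Z$ has a component $C(I,Z)$ that contains more than half of every layer in $I$ and omits at most $(1+1/\varepsilon)|Z|$ elements of $H[I]$.*

*Proof.* Consider one layer, and let $Z_i$ be its intersection with $Z$. After deleting $Z_i$, any union of components of the layer with at most $u/2$ elements has at most $|Z_i|/\varepsilon\le u/5$ elements, by expansion.

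Add the components of size at most $u/2$ to a union one at a time. Each addition gives at most $2u/5$ elements, and hence again at most $|Z_i|/\varepsilon$. At least $u-(1+1/\varepsilon)|Z_i|\ge3u/5$ elements remain, and they must form a single component. These large components in consecutive layers are adjacent, since $F$ is a perfect matching between the layers. ∎

**Programs of arbitrary arity.** The *tree-depth* $\mathrm{td}(G)$ of a graph is the least height of a rooted forest on its vertices in which adjacent vertices are comparable [19]. It does not increase when passing to a subgraph. A nonempty connected graph has a vertex whose deletion lowers it, namely the root of an optimal forest.

Assign each element of $H$ to the highest node of the proof tree at which it occurs, and order the elements assigned to one node in a chain. Adjacent elements become comparable. Since $P$ is nonrecursive, no rule occurs twice on a branch. Hence $\mathrm{td}(H)\le|P|$.

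Let $\theta=\lfloor\delta u/2\rfloor$. We claim that, if $I$ has $2^j$ layers and $|Z|\le\theta$, then
$$\mathrm{td}(C(I,Z))\ge\theta(j+1).$$
Repeat the following $\theta$ times: add to $Z$ a vertex whose deletion lowers the tree-depth of the current large component. Each new large component is contained in the preceding one. We reach a set $Z'$ with $|Z'|\le2\theta\le\delta u$ and
$$\mathrm{td}(C(I,Z'))\le\mathrm{td}(C(I,Z))-\theta.$$
This proves the claim for $j=0$. For $j>0$, let $I'$ be a half of $I$ whose share $Z''$ of $Z'$ has at most $\theta$ elements. Then $C(I',Z'')$ is a subgraph of $C(I,Z')$, and induction applies.

Thus $|P|\ge\theta(h+1)=\Omega(w\log(2N/w))$, which proves (a).

**Programs of small arity.** For large $c_0$, the hypothesis of (b) gives $r\le\delta u$. For each tree edge $\eta$, the large component of $H-Z_\eta$ occurs on only one side of $\eta$. Direct $\eta$ towards that side, and let $t$ be a node with no outgoing edge.

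By Lemma 4, only $O(r_\eta)$ elements of $H$ occur on the far side of an edge $\eta$ at $t$. Each element is the first argument of at most five binary facts. So only $O(r_\eta)$ binary facts of $H$ occur there.

We describe $H$ by naming the rule at $t$, marking those of its atoms that yield facts of $H$, and recording for each edge $\eta$ at $t$:

1. which positions of its atom are connected through variables and links on the far side;
2. the binary facts of $H$ on the far side, with each element named by a position of the atom if it lies in $Z_\eta$, and by a local number otherwise.

The first kind of information determines which variables at $t$ lie in the same class. Elements with local numbers occur beyond only one edge. Thus the description determines $H$ up to isomorphism. It takes $O(r_\eta\log r)$ bits for the edge $\eta$, and so $O(|P|\log r)$ bits in total.

There are $(u!)^L$ choices of $f$. An isomorphism $D_f\to D_{f'}$ preserves layers and is determined by the image of one element from each layer. Together with $f$, it determines $f'$. Hence there are at least $(u!)^L/u^{L+1}$ isomorphism types, and
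$$|P|\log r=\Omega(Lu\log u)=\Omega(N\log w).$$
This proves Theorem 2. ∎

**Remark 1.** For these queries there is a threshold at arity $\Theta(w)$. Below it, rewritings have size $\Omega(N)$. Above it, size $O(w\log(2N/w))$ suffices.

**Remark 2.** Theorem 2 restricts the data schema in order to bound the witnesses in Lemma 3. We do not know whether the factor $\log w/\log r$ is needed when $(N,w)$-witnesses are required on databases over all predicates.

## 4 Further Results Derived From the Main Theorem

### 4.1 Linear TGDs

A tgd is *linear* if it has one body atom. The following lemma uses the shortening argument of Johnson and Klug [17], which also underlies [12]. We add a bound on the width.

**Lemma 5.** *If $\Sigma$ is linear, then $(\Sigma,q)$ has $(3p\ell(2a)^a,\,3p)$-witnesses.*

*Proof.* The entries of a shortest witness form a forest under the premise relation, and every leaf is chosen. Call an entry *key* if it is a root, is chosen, or has at least two children. There are at most $p$ roots and fewer than $2p$ other key entries. Each non-root key entry ends a *segment*, a path starting just below its nearest key ancestor $\alpha$.

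The *type* of an entry in that segment records its predicate, which term of $\alpha$ (if any) stands at each position, and the equalities among the remaining positions. There are at most $\ell(2a)^a$ types.

Suppose $\beta_1$ lies above $\beta_2$ in a segment and has the same type. Let $\rho$ map $\beta_2$ to $\beta_1$ position by position and fix all other terms. Then $\rho$ fixes the terms of $\alpha$. Replace the subtree at $\beta_1$ by the $\rho$-image of the subtree at $\beta_2$. This gives a shorter chase sequence, and only unchosen entries are dropped.

A term shared by a chosen entry inside this subtree and one outside must occur in $\alpha$. Otherwise it would be a null created below $\alpha$ on this branch, and could not occur in the outside entry. We may therefore apply $\rho$ to the images of the query atoms inside the subtree and leave the others unchanged. This gives a shorter witness, a contradiction.

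Each segment thus has at most $\ell(2a)^a$ entries, which gives the length bound. List the roots first, and then the segments one at a time from the top down. Only key entries and the most recent entry can be live. ∎

Theorem 1(a) and (c) now give the following.

**Theorem 3.** *BCQs under linear tgds in normal form have rewritings of size $a^{O(1)}(|\Sigma|+|q|\log|\Sigma|)$ over $3p\ell(2a)^a$-numerical databases, and of size $a^{O(1)}n\log^2n$ over plain databases. They are computable in polynomial time.*

Polynomial size for unbounded arity is due to Gottlob, Manna and Pieris [12], in the combined approach. What is new here is the near-linear dependence on $n$.

### 4.2 DL-Lite

Each positive inclusion of DL-Lite$_{\mathcal R}$ [8], role inclusions included, is a linear tgd in normal form with $a\le2$.

**Corollary 2.** *BCQs under positive DL-Lite$_{\mathcal R}$ inclusions have rewritings of size $O(|\Sigma|+|q|\log|\Sigma|)$ over $48p\ell$-numerical databases, and of size $O(n\log^2n)$ over plain databases.*

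### 4.3 Weakly Frontier-Guarded TGDs

Weakly frontier-guarded sets [1] include all sets of full tgds and all guarded or frontier-guarded sets. We need just one consequence of their definition: in every rule application, a single premise contains all nulls passed to the conclusion.

A class has *polynomial derivation depth* if, for some polynomial $d$, every entailed BCQ holds after $d(n)$ rounds of the breadth-first chase. Nonrecursive sets have this property, since $m$ rounds suffice.

**Theorem 4.** *Every class of weakly frontier-guarded sets in normal form with polynomial derivation depth has the NWP. Its rewritings over plain databases are therefore computable in polynomial time.*

*Proof.* Write $d=d(n)$. We use the Skolem chase, in which the null created by $\sigma$ is the term $f_\sigma(\vec x)$, with $\vec x$ the values passed from body to head. The *level* of an atom is the first round in which it is present. An entailed query maps onto a set $\Gamma_0$ of at most $p$ atoms of level at most $d$.

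Let $\mathrm{sub}(\alpha)$ be the set of Skolem terms occurring in an atom $\alpha$, including those occurring as subterms. By guardedness, this set exceeds that of one of the premises by at most one term. Hence $|\mathrm{sub}(\alpha)|$ is at most the level of $\alpha$.

Each Skolem term $z$ determines the atom $b(z)$ with which it is created. This atom has least level among those containing $z$, and its rule derives it from atoms of lower level. Every derived atom not of the form $b(z)$ is obtained from atoms of lower level by a full tgd. Fix such a derivation for each derived atom.

We produce a chase sequence by two mutually recursive procedures. They maintain a subterm-closed set $U$ of Skolem terms, initially empty. Each $z\in U$ has a null as its current name, and an entry for $b(z)$ is *reserved*. Atoms are written using the current names.

- $\mathrm{Make}(\Gamma)$ runs through the Skolem terms $z$ occurring in $\Gamma$ but not in $U$, subterms first. For each, it calls $\mathrm{Derive}(b(z))$, adds $z$ to $U$ and reserves the new entry. It then calls $\mathrm{Derive}(\alpha)$ for each $\alpha\in\Gamma$ not of the form $b(z)$, and reserves that entry too.
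- $\mathrm{Derive}(\alpha)$ appends $\alpha$ if $\alpha\in D$. Otherwise it calls $\mathrm{Make}$ on the premises of $\alpha$ and applies the rule to the reserved entries. If $\alpha=b(z)$, the new null becomes the name of $z$. Finally, it undoes the additions to $U$ and the reservations made by that call of $\mathrm{Make}$.

When $\mathrm{Derive}(\alpha)$ is called, all Skolem terms of $\alpha$ are in $U$, except for $z$ when $\alpha=b(z)$. Their names do not change during the call, and $z$ does not occur in the premises of $b(z)$. By induction on levels, $\mathrm{Make}(\Gamma)$ therefore ends with a consistently named, reserved entry for every atom of $\Gamma$. So $\mathrm{Make}(\Gamma_0)$ produces a witness.

Each call of $\mathrm{Make}$ makes at most $B=\max(k,p)(d+1)$ calls of $\mathrm{Derive}$ and as many reservations. Levels decrease, so calls of $\mathrm{Make}$ nest to depth at most $d+1$. The length is thus at most $(d+1)B^{d+1}$. Only reserved entries and the most recent entry can be live, so the width is at most $(d+1)B+1$. ∎

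Guardedness cannot be dropped. Taking $w=N$ in Theorem 2 gives nonrecursive sets of bounded arity all of whose rewritings have size $2^{\Omega(n)}$.

Theorem 4 also gives a converse to Corollary 1. A nonrecursive Datalog program is a nonrecursive set of full tgds, if its built-in predicates are read as data predicates. Hence every family of ontological queries with polynomial rewritings is equivalent to a polynomial-size family from a class with the NWP. The corresponding statement for the PWP is false, since the query of Example 1 can require $2^h$ database facts however it is expressed.

## 5 Related Work on Query Rewriting

The closest work is that of Gottlob and Schwentick [14]. From it we take the setting, the idea of guessing a chase sequence, the numbering of nulls by steps, the table of database facts and the replacement of numbers by bit vectors.

Kikot et al. [18] and Gottlob et al. [10] obtained polynomial positive existential rewritings with two constants. They also proved exponential lower bounds for nonrecursive Datalog rewritings without such constants. Bienvenu et al. [6,7] studied the constant-free setting according to query shape and ontology depth. Those lower bounds come from circuit complexity and concern queries that become easy to rewrite once constants are available. Theorem 2 holds in the presence of constants, numbers and inequality. Berkholz and Chen [5] study a related trade-off between formula size and the number of variables.

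Gottlob, Manna and Pieris [11,12,13] developed polynomial *combined* rewritings, which may also preprocess the database, for linear, guarded and sticky rules under various restrictions. Their treatment of linear rules already compresses exponentially long derivations. Theorem 1(a) does so for arbitrary tgds with narrow witnesses, using Savitch's repeated squaring [21]. Berger et al. [4] use a related notion of width for proof trees to obtain space bounds and recursive Datalog rewritings for warded rules.

The networks in Lemma 1 are classical [3]. Checking memory accesses by guessing a sorted order goes back to Gurevich and Shelah [15] and is combined with routing networks in [2]. The connection between tree-depth and existential positive definability is familiar from Rossman [20]. The counting in Theorem 2(b) adapts Shannon's argument for switching networks [22]. We are not aware of earlier rewritings of near-linear size under the PWP, or of matching lower bounds in terms of witness length, width and program arity.
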